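\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\Po}{\operatorname{Po}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\numberwithin{equation}{section}

\title{An elementary solution to variance optimization\\ with no short-selling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sample variance of a portfolio of $N$ independent normal assets, observed $T$ times, is minimized over non-negative weights. Kondor, Papp and Caccioli solved this problem for large $N$ and $T$ by the replica method and found a phase transition at $r=N/T=2$. We give a short, self-contained proof of their solution, for arbitrary variances of the assets. It covers the in-sample and out of sample variance, the susceptibility, the distribution of the weights and the transition. The proof rests on an identity valid for all $N$ and $T$: in suitable variables, the density of the optimum is a product of independent normal densities, a linear factor and a single Poisson probability. The saddle point equation of the replica theory says that this Poisson probability is evaluated at its mean. The identity follows from ordinary least squares, and the passage to the limit needs only tail bounds for sums of independent variables.
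\end{abstract}

\section{Introduction}

A fund that may not sell short must still estimate its risk from a finite record of returns. When the number $N$ of assets is comparable to the length $T$ of the record, the portfolio that looks safest in the sample can be far from the safest one. The ban itself reduces this error \cite{JM}, and Kondor, Papp and Caccioli \cite{KPC} computed by how much. For independent normal returns they reduced the problem to one scalar equation, obtained from it the estimation error and the distribution of the weights, and found that the susceptibility diverges at $r=N/T=2$ while the estimation error stays finite. Their derivation uses replicas and is not a mathematical proof.

Parts of this solution have rigorous counterparts. Pr\"user, Kondor and Engel \cite{PKE} traced the critical value $2$ to the counting formula of Wendel \cite{Wendel} and Cover \cite{Cover}. For equal variances, the scalar equation is Gardner's formula for the margin of the spherical perceptron \cite{Gardner}. This was proved by Shcherbina and Tirozzi \cite{ST}, and much more briefly by Stojnic \cite{Stojnic}, who used Gordon's comparison inequality \cite{Gordon}. The latter method, now known as the convex Gaussian min-max theorem \cite{TOH}, is the standard route to results of this kind; see \cite{Han} for non-negative least squares, and \cite{AMS} for an alternative based on the Kac--Rice formula. Once Gordon's inequality is granted, it gives the minimal cost quickly. It compares only optimal values, however, so the minimizer has to be located by a further argument. The number of exact zeros and the law of a single coordinate each need another one, as in \cite{MM,CMW} for the Lasso, and the susceptibility involves a random matrix whose columns are selected by the optimization. We know of no earlier proof of the complete solution of \cite{KPC}.

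The aim of this paper is to show that all these quantities can be read off from one formula, the exact density \eqref{eq:density} of the optimum. No comparison inequality, cavity argument or spectral theory of random matrices is used. Three ingredients are borrowed. The regression form and the law of the unconstrained optimum are classical \cite{KM,OS}. Splitting the sample space according to the active constraints is how B\"urgisser, Cucker and Lotz \cite{BCL} found the law of the smallest cap containing random points on a sphere; theirs is the closest exact result we know, and its coefficients are moments of random simplices. Treating the optimizer and its multipliers as one random vector is the idea of Zhou's estimator augmentation \cite{Zhou}. What appears to be new is that, when the weight vector is given an independent $\chi_{T+1}$ length, the contributions of all the supports join into a single normal density with a Poisson weight.

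The paper is arranged as follows. Sec.~2 fixes the notation. Sec.~3 gives the law of the optimum when short positions are allowed. Sec.~4 states the result of \cite{KPC} as a theorem and proves it, and Sec.~5 is a summary. Appendix A contains the least squares computation behind Sec.~3. Appendix B connects our statements with the thermal and sample averages of the replica calculation.

\section{The optimization problem and its observables}

We keep the normalization of \cite{KPC}. The returns are $x_{it}=\sigma_iG_{ti}/\sqrt N$, where $\sigma_i>0$ and $G$ is a $T\times N$ matrix of independent standard normal variables, with columns $g_1,\dots,g_N$. The task is to minimize
\be\label{eq:problem}
H(w)=\frac12\sum_{t=1}^T\Big(\sum_iw_ix_{it}\Big)^2,\qquad \sum_iw_i=N,\quad w_i\ge0 .
\ee
With complete information one would minimize $\sum_i\sigma_i^2w_i^2$ instead, and find the true weights $w_i^*=\sigma_i^{-2}/\,\overline{\sigma^{-2}}$. The bar denotes an average over the assets.

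Let $\hat w$ be a minimizer of \eqref{eq:problem}, and let $n_N$ be the fraction of its components that vanish. The in-sample cost, the out of sample variance and the susceptibility are
\be\label{eq:observables}
f_N=\frac{H(\hat w)}N,\qquad q_N=\frac1N\sum_i\sigma_i^2\hat w_i^2,\qquad
\Delta_N=\frac1N\sum_i\sigma_i^2\,\frac{\partial\hat w_i}{\partial h_i}\Big|_{h=0}.
\ee
In the last expression the cost is perturbed to $H(w)-\sum_ih_iw_i$, as by small expected returns. Appendix B shows that this agrees with the definition of the replica order parameter. By homogeneity, the Lagrange multiplier of the budget constraint is $2f_N$.

The variances can be moved into the constraint. For a number $\lambda>0$, to be chosen later, put
\[
b_i=\sqrt\lambda/\sigma_i,\qquad w_i=Nb_iu_i .
\]
The budget constraint becomes $\langle b,u\rangle=1$, and $H=\frac12N\lambda|Gu|^2$. If $\hat u$ is the minimizer and $\tau=|G\hat u|$, then
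\be\label{eq:scaled}
f_N=\frac\lambda2\,\tau^2,\qquad q_N=N\lambda|\hat u|^2 .
\ee

We write $z$ for a standard normal variable or vector, $\varphi_k$ for its density on $\RR^k$, and $\chi_k$ for its length. As in \cite{KPC}, $\Phi$ is the normal distribution function and $\Psi$, $W$ are its successive integrals from $-\infty$. Thus
\be\label{eq:W}
\Psi(x)=\EE(z+x)_+\ge x,\qquad 2W(x)=\EE(z+x)_+^2=\Phi(x)+x\Psi(x).
\ee
The Poisson probabilities are $\Po(n;x)=e^{-x}x^n/n!$, with $\Po(n;x)=0$ for $n<0$.

Three textbook tail bounds will be used. A sum of $N$ independent variables with values in $[0,1]$ deviates from its mean by more than $x$ with probability at most $2e^{-2x^2/N}$ (Hoeffding). For an $\ell$-Lipschitz function of $z$ the bound is $2e^{-x^2/2\ell^2}$. Finally, $\PP(|\chi_k^2/k-1|>\epsilon)\le2e^{-k\epsilon^2/8}$ for $0<\epsilon<1$.

\section{Optimization with short positions allowed}

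Fix a set $S$ of $k$ assets, $1\le k\le T$, and drop the sign constraint. Let $u^S$ minimize $|G_Su|$ subject to $\langle b_S,u\rangle=1$, where the subscript selects the columns or components in $S$. Let $\tau_S$ be the minimum.

Let $\Gamma$ be the inverse of the quadratic form $|G_Su|^2$ on the hyperplane $b_S^\perp$, extended by zero along $b_S$. A field $h$ shifts $u^S$ by $\Gamma(h_ib_i)_{i\in S}/\lambda$, so that $\sigma_i^2\,\partial w_i/\partial h_i=N\Gamma_{ii}$. The susceptibility of this restricted problem is therefore $D_S=\tr\Gamma$.

The budget constraint determines $u^S$ from its direction, so we may give that direction any length we like. Let $R\sim\chi_{T+1}$ be independent of $G$, and set $Y=Ru^S/|u^S|$.

\begin{lemma}
Put $n=T-k$. The pair $(\tau_S,Y)$ has the density
\be\label{eq:lemma}
2m\,\Po(n;\theta m)\,\varphi_k(y-\theta b_S)\qquad\text{on}\quad\theta>0,\quad m=\langle b_S,y\rangle>0 .
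\ee
Given $(\tau_S,Y)$, the susceptibility $D_S$ has mean
\be\label{eq:d}
d_S=\frac{k-2+|b_S|^2|u^S|^2}{n+1}
\ee
and, if $n\ge2$, variance at most $2d_S^2/(n-1)$.
\end{lemma}

The proof is a change of variables, given in Appendix A. Formula \eqref{eq:lemma} restates the known $\chi^2$ and Student laws of the estimated variance and weights \cite{KM,OS}. Its merit is that $k$ enters the prefactor only through $\Po(T-k;\cdot)$, which will allow us to put different sets $S$ together.

\section{Optimization under the ban on short positions}

For $r=N/T<2$, let $\lambda>0$ be the solution of
\be\label{eq:lambda}
\frac1{2r}=\frac1N\sum_iW\Big(\frac{\sqrt\lambda}{\sigma_i}\Big).
\ee
It exists and is unique because $W$ increases from $W(0)=1/4$ to infinity. The other quantities found in \cite{KPC} are
\be\label{eq:orderparameters}
n_0=\frac1N\sum_i\Phi\Big(-\frac{\sqrt\lambda}{\sigma_i}\Big),\qquad
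\Delta=\frac{r(1-n_0)}{1-r(1-n_0)},\qquad q_0=\lambda r(1+\Delta)^2,
\ee
and the weight distribution $p=\frac1N\sum_ip_i$, where $p_i$ is the law of
\be\label{eq:pi}
\big(w_0^{(i)}+\sigma_w^{(i)}z\big)_+,\qquad
w_0^{(i)}=\frac{q_0}{(1+\Delta)\sigma_i^2},\qquad\sigma_w^{(i)}=\frac{\sqrt{q_0r}}{\sigma_i}.
\ee
We call an event \emph{negligible} if its probability is $O(e^{-cT})$ for some $c>0$.

\begin{theorem}
Let $N,T\to\infty$ with $r\to r_\infty\in(0,\infty)$. The $\sigma_i>0$ are arbitrary and may depend on $N$.
\begin{enumerate}
\item[(i)] Let $r_\infty<2$, let $\epsilon>0$, and let $\psi$ be a bounded Lipschitz function. Outside a negligible event the optimum is unique, and
\[
\Big|\frac{f_N}{\lambda/2}-1\Big|,\quad\Big|\frac{q_N}{q_0}-1\Big|,\quad|n_N-n_0|,\quad
\Big|\frac1N\sum_i\psi(\hat w_i)-\int\psi\,dp\Big|
\]
are all smaller than $\epsilon$. Moreover, $\Delta_N/\Delta\to1$ in probability.
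\item[(ii)] As $r\to2^-$ with $\overline{\sigma^{-2}}/(\overline{\sigma^{-1}})^2$ bounded, the quantities in \eqref{eq:lambda}, \eqref{eq:orderparameters} satisfy
\[
\Delta\sim\frac4{2-r},\qquad q_0\sim\frac{\pi}{(\overline{\sigma^{-1}})^2},\qquad
\lambda\sim\frac{\pi(2-r)^2}{32(\overline{\sigma^{-1}})^2},\qquad n_0\to\frac12 .
\]
\item[(iii)] If $r_\infty=2$, then $f_N\,\overline{\sigma^{-2}}\to0$ in probability. If $r_\infty>2$, then outside a negligible event $f_N=0$ and the minimizers form a polytope of dimension $N-T-1$.
\item[(iv)] Let $r_\infty<2$, and let $i=i(N)$ be an asset whose true weight $w_i^*$ stays bounded. Then $\sup_{x\ge0}|\PP(\hat w_i\le x)-p_i([0,x])|\to0$.
\end{enumerate}
\end{theorem}

\subsection{The exact distribution of the optimum}

In this subsection $N$, $T$ and $\lambda>0$ are arbitrary. Geometrically, $G\hat u$ is the point nearest to the origin in the convex hull of the points $g_i/b_i$.

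We first recall the argument of \cite{Wendel,Cover}. We have $\tau>0$ exactly when some vector has a positive scalar product with every $g_i$. The hyperplanes $g_i^\perp$ almost surely cut $\RR^T$ into $c(N,T)=2\sum_{j<T}\binom{N-1}j$ regions, since adding the last one gives $c(N,T)=c(N-1,T)+c(N-1,T-1)$, and $c(1,T)=c(N,1)=2$. By symmetry, each of the $2^N$ sign patterns is equally likely to be that of a region. Hence
\be\label{eq:wendel}
\PP(\tau>0)=2^{1-N}\sum_{j<T}\binom{N-1}j .
\ee

Suppose that $\tau>0$, and put $\nu=G\hat u/\tau$. The first order conditions, which by convexity are also sufficient for optimality, read
\be\label{eq:kkt}
s_i:=\langle g_i,\nu\rangle-\tau b_i\ge0,\qquad s_i=0\ \text{ if }\ \hat u_i>0 .
\ee
The nearest point is unique, and hence so are $\nu$ and $s$. The points $g_i/b_i$ with $s_i=0$ lie on one affine hyperplane. Almost surely, then, there are at most $T$ of them and they are linearly independent, so $\hat u$ is unique as well.

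We now store the weights and the multipliers in one vector,
\be\label{eq:Z}
Z=R\,\frac{\hat u}{|\hat u|}-G^\top\nu,\qquad\text{so that}\qquad Z+\tau b=R\,\frac{\hat u}{|\hat u|}-s .
\ee
Define
\[
K(\theta,z)=\#\{i:z_i+\theta b_i>0\},\qquad M(\theta,z)=\sum_ib_i(z_i+\theta b_i)_+ .
\]
By \eqref{eq:kkt} and the budget constraint, $K(\tau,Z)$ is the number of assets held, and
\be\label{eq:recover}
\hat u=\frac{(Z+\tau b)_+}{M(\tau,Z)},\qquad|\hat u|=\frac R{M(\tau,Z)} .
\ee

\begin{proposition}
The law of $(\tau,Z)$, restricted to the event $\tau>0$, has the density
\be\label{eq:density}
\boxed{\ 2M(\theta,z)\;\Po\big(T-K(\theta,z);\,\theta M(\theta,z)\big)\;\varphi_N(z)\ }
\ee
on $(0,\infty)\times\RR^N$. On this event $\Delta_N=D_S$ almost surely, where $S$ is the support of $\hat u$. Its conditional mean and variance given $(\tau,Z)$ are as in the Lemma.
\end{proposition}

\begin{proof}
Fix $S$ with $1\le|S|\le T$, and put $\nu_S=G_Su^S/\tau_S$. The Lagrange condition for $u^S$ is $G_S^\top\nu_S=\tau_Sb_S$. Define $Z^S\in\RR^N$ by
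\[
Z^S_i=Y_i-\tau_Sb_i\quad(i\in S),\qquad Z^S_j=-\langle g_j,\nu_S\rangle\quad(j\notin S).
\]
The unit vector $\nu_S$ depends only on $G_S$. The components outside $S$ are therefore independent standard normal variables, independent of $(G_S,R)$. By the Lemma, $(\tau_S,Z^S)$ has the density $2m\Po(T-|S|;\theta m)\varphi_N(z)$, where $m=\sum_{i\in S}b_i(z_i+\theta b_i)>0$.

By \eqref{eq:kkt}, the event that $\tau>0$ and $\hat u$ has support $S$ occurs exactly when $u^S$ has positive components and $\langle g_j,\nu_S\rangle\ge\tau_Sb_j$ for all $j\notin S$. This says that $(\tau_S,Z^S)$ lies in the region
\[
\{(\theta,z):\ z_i+\theta b_i>0\text{ if and only if }i\in S\},
\]
and then $(\tau,Z)=(\tau_S,Z^S)$. In this region $|S|=K$ and $m=M$. The regions are disjoint, and \eqref{eq:density} vanishes outside their union. This proves the formula.

In particular, almost surely $s_j>0$ for all $j\notin S$. These inequalities and the positivity of $u^S$ survive a small field $h$, so the support does not change and $\Delta_N=D_S$. The components of $Z^S$ outside $S$ are independent of $(G_S,R)$, so conditioning on them does not alter the law of $D_S$ given $(\tau_S,Y)$.
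\end{proof}

\subsection{The high-dimensional regime, $r<2$}

We now prove part (i). The idea is that $Z$ behaves like a vector of independent normal variables, while the Poisson factor forces $K+\tau M$ to be close to $T$. By \eqref{eq:W}, this condition is equation \eqref{eq:lambda}.

Choose $\lambda$ according to \eqref{eq:lambda}, and put $\kappa=\sum_i\Phi(b_i)$ and $\mu=\sum_ib_i\Psi(b_i)$. Equations \eqref{eq:lambda}--\eqref{eq:pi} become
\be\label{eq:dictionary}
\kappa+\mu=T,\quad n_0=1-\frac\kappa N,\quad\Delta=\frac\kappa\mu,\quad q_0=\frac{\lambda NT}{\mu^2},\quad
\sigma_w^{(i)}=\frac{Nb_i}\mu,\quad w_0^{(i)}=b_i\sigma_w^{(i)}.
\ee
Since $T=\EE|(z+b)_+|^2$, the triangle inequality gives $\sqrt T\le\sqrt{N/2}+|b|$. Also $|b|^2\le\mu\le T$ and $N/2\le\kappa\le T$. Thus $|b|^2$, $\mu$ and $\kappa$ are all of order $T$, whatever the variances. We write $X\approx X'$ if the event $|X/X'-1|>\epsilon$ is negligible for every $\epsilon>0$.

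The event $\tau=0$ is negligible, by \eqref{eq:wendel} and Hoeffding's bound. The trial point $u=b/|b|^2$ shows that $\tau\le|Gb|/|b|^2$, which is distributed as $\chi_T/|b|$. So there is a constant $A$ such that $0<\tau\le A$ outside a negligible event.

\medskip\noindent\emph{The normal factor.}
For $\theta\le A$ we have $M(\theta,z)\le|b||z|+A|b|^2$, whose root mean square is $O(T)$. Bounding $\Po$ by $1$ in \eqref{eq:density} and using the Cauchy--Schwarz inequality, we get, for every Borel set $\Omega$,
\be\label{eq:transfer}
\PP(0<\tau\le A,\ Z\in\Omega)\le O(T)\,\PP(z\in\Omega)^{1/2}.
\ee
Whatever is negligible for independent normal variables is therefore negligible for $Z$. For fixed $\theta>0$, $K(\theta,z)$ is a sum of independent indicators and $M(\theta,z)$ is $|b|$-Lipschitz in $z$. Their means are at least $N/2$ and $\theta|b|^2$. Hence
\be\label{eq:lln}
K(\theta,Z)\approx\sum_i\Phi(\theta b_i),\qquad M(\theta,Z)\approx\sum_ib_i\Psi(\theta b_i).
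\ee
By \eqref{eq:W}, it follows that
\be\label{eq:L}
L(\theta):=K(\theta,Z)+\theta M(\theta,Z)\approx F(\theta):=2\sum_iW(\theta b_i).
\ee

\medskip\noindent\emph{The Poisson factor.}
From $n!\ge(n/e)^n$ and $\log y\le2(\sqrt y-1)$ we get $\Po(n;x)\le e^{-(\sqrt x-\sqrt n)^2}$. If $0\le n\le T$ and $|x-n|>\epsilon T$, this is at most $e^{-(\sqrt{1+\epsilon}-1)^2T}$. The integral of \eqref{eq:density} over the set where $\theta\le A$ and $|K+\theta M-T|>\epsilon T$ is thus exponentially small. In other words,
\be\label{eq:balance}
L(\tau)\approx T .
\ee

\medskip\noindent\emph{The order parameters.}
We have $F(1)=T$ and $F'(\theta)\ge2\theta|b|^2$. For $0<\epsilon<1$ this gives $F(1-\epsilon)\le T-\epsilon|b|^2$ and $F(1+\epsilon)\ge T+\epsilon|b|^2$. By \eqref{eq:L} and \eqref{eq:balance}, $L(1-\epsilon)<L(\tau)<L(1+\epsilon)$ outside a negligible event. Since $L$ is non-decreasing, $\tau\approx1$.

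From now on $K$ and $M$ stand for their values at $(\tau,Z)$. Since $|M-M(1,Z)|\le|\tau-1||b|^2$, relations \eqref{eq:lln} and \eqref{eq:balance} yield
\be\label{eq:limits}
\tau\approx1,\qquad M\approx\mu,\qquad T-K\approx\mu,\qquad K\approx\kappa .
\ee
The last relation gives the claim about $n_N=1-K/N$. Using $R^2\approx T$, we read off from \eqref{eq:scaled}, \eqref{eq:recover} and \eqref{eq:d} that
\[
f_N\approx\frac\lambda2,\qquad q_N=\frac{N\lambda R^2}{M^2}\approx q_0,\qquad
d_S=\frac{K-2+|b_S|^2R^2/M^2}{T-K+1}\approx\frac\kappa\mu=\Delta ,
\]
because $|b_S|^2R^2/M^2$ is bounded outside a negligible event. The conditional variance of $\Delta_N/d_S$ is at most $2/(T-K-1)$, so Chebyshev's inequality gives $\Delta_N/\Delta\to1$ in probability.

\medskip\noindent\emph{The weights.}
By \eqref{eq:recover} and \eqref{eq:dictionary},
\be\label{eq:weights}
\hat w_i=\frac\mu M\,\sigma_w^{(i)}(Z_i+\tau b_i)_+ .
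\ee
Compare this with $w_i^\circ=\sigma_w^{(i)}(Z_i+b_i)_+$. Since $\sum_i\hat w_i=N$ and $\sum_i\sigma_w^{(i)}b_i\le N$,
\[
\frac1N\sum_i|\hat w_i-w_i^\circ|\le\Big|1-\frac M\mu\Big|+|\tau-1| .
\]
So $\hat w$ may be replaced by $w^\circ$ in the average of $\psi$. If $Z$ were standard normal, the $w_i^\circ$ would be independent with laws $p_i$. A deviation of $\frac1N\sum_i\psi(w_i^\circ)$ from $\int\psi\,dp$ by $\epsilon$ would then be negligible, by Hoeffding's bound. By \eqref{eq:transfer} it is negligible for the actual $Z$ too. This proves (i).

\subsection{The critical point and the region beyond it}

Part (ii) is an expansion of \eqref{eq:dictionary}. Put $\mu_0=\sum_ib_i/\sqrt{2\pi}$. Uniformly in $x\ge0$, both $x\Psi(x)$ and $\Phi(x)-\frac12$ equal $x/\sqrt{2\pi}+O(x^2)$. Hence both $\mu$ and $\kappa-N/2$ equal $\mu_0+O(|b|^2)$. They are non-negative and add up to $T-N/2=(2-r)T/2$, and $\mu_0\le\mu$. The assumption on the variances gives $|b|^2=O(\mu_0^2/N)=O((2-r)\mu_0)$. Therefore
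\[
\mu\sim\mu_0\sim\frac{(2-r)T}4,\qquad\kappa\sim T\sim\frac N2 .
\]
Inserting this and $\mu_0^2=\lambda N^2(\overline{\sigma^{-1}})^2/2\pi$ into \eqref{eq:dictionary} gives (ii).

For (iii), let first $r_\infty=2$. Extending the sample to length $T'=\lceil(1+\epsilon)T\rceil$ can only increase $f_N$. Part (i) applies to the longer sample, for which $\lambda\,\overline{\sigma^{-2}}=|b|^2/N\le(T'-N/2)/N\to\epsilon/2$. As $\epsilon$ is arbitrary, $f_N\,\overline{\sigma^{-2}}\to0$ in probability.

If $r_\infty>2$, the event $\tau>0$ is negligible by \eqref{eq:wendel}. When $\tau=0$, the minimizers are the non-negative vectors of $\ker G$ with $\langle b,u\rangle=1$. Almost surely any $T$ columns of $G$ are linearly independent, so the columns in the support of a minimizer span $\RR^T$. We can thus give small positive values to its other components, compensate on the support, and rescale. This produces a strictly positive minimizer. The polytope of minimizers therefore has the full dimension $\dim\ker G-1=N-T-1$, which proves (iii).

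These solutions are infinitely sensitive, as asserted in \cite{KPC}. Take a weight $w_i$ that is not constant on the polytope, and apply a field to this asset alone. Since $H\ge0$, any $h_i>0$ makes the optimal $w_i$ at least its maximum on the polytope, and any $h_i<0$ makes it at most its minimum.

\subsection{Individual weights and the elimination of volatile assets}

It remains to prove (iv). Since $w_i^*=Nb_i^2/|b|^2$, the assumption means that $b_i$ is bounded. Condition on $\tau>0$, on its value, and on the $Z_j$ with $j\ne i$. Let $K'$ and $M'$ be the sums $K$ and $M$ without their $i$-th terms, and put $n'=T-K'$. We have $0\le M-M'\le b_iR$, so \eqref{eq:limits} shows that, in probability,
\be\label{eq:oneasset}
\tau\to1,\qquad M'\to\infty,\qquad n'/M'\to1 .
\ee
By \eqref{eq:density}, the conditional density of $V=Z_i+\tau b_i$ is proportional to $\varphi_1(v-\tau b_i)\rho(v)$, where $\rho(v)=1$ for $v\le0$ and
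\[
\rho(v)=\frac{n'}{\tau M'}\Big(1+\frac{b_iv}{M'}\Big)^{n'}e^{-\tau b_iv}\qquad\text{for }v>0 .
\]
Along any sequence satisfying \eqref{eq:oneasset}, $\rho(v)\to1$ for every $v$, and eventually $\rho(v)\le2e^{|v|}$ for all $v$. By dominated convergence, the total variation distance between the laws of $V$ and $z+b_i$ tends to zero. According to \eqref{eq:weights}, $\hat w_i/\sigma_w^{(i)}$ is $V_+$ times a positive factor that tends to $1$ in probability. This proves (iv) and completes the proof of the Theorem.

Taking $x=0$ in (iv), we see that asset $i$ is eliminated with probability $\Phi(-\sqrt\lambda/\sigma_i)+o(1)$. The leading term increases with the volatility and stays below $1/2$.

\section{Summary}

We have proved the solution of Kondor, Papp and Caccioli for variance optimization without short positions. On its support the optimum solves a least squares problem, and off its support the multipliers come from independent normal variables. An auxiliary $\chi_{T+1}$ length joins the two parts into the density \eqref{eq:density}.

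Each feature of the replica solution can be seen in this formula. The normal factor gives the truncated normal distribution of the weights. The Poisson factor gives the equation for $\lambda$. The susceptibility is, to leading order, $K/(T-K)$, where $K$ is the number of assets held. Near the critical point half of the assets are held, so $K$ reaches $T$, and the susceptibility diverges, when $N=2T$.

\appendix

\section{Derivation of the least squares formulae}

We prove the Lemma. Rotate $\RR^S$ so that $b_S=(a,0,\dots,0)$ with $a=|b_S|$, which does not change the law of $G_S$. Write $G_S=(g,B)$, where $B$ has $k-1$ columns (none if $k=1$, in which case $D_S=d_S=0$). Then
\[
u^S=\frac{(1,\beta)}a,\qquad\beta=-(B^\top B)^{-1}B^\top g,\qquad D_S=\tr(B^\top B)^{-1},
\]
and $a\tau_S$ is the distance of $g$ from the column space of $B$. Given $B$, this distance is a $\chi_{n+1}$ variable, and $\beta$ is an independent centered normal vector with covariance $(B^\top B)^{-1}$. So $\tau_S$ is independent of $(\beta,B)$, whose density is proportional to
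\[
\det(B^\top B)^{1/2}\exp\big(-\tfrac12\|B\|^2-\tfrac12|B\beta|^2\big),
\]
where $\|B\|^2=\tr B^\top B$. Put $\Sigma=I+\beta\beta^\top$ and $C=B\Sigma^{1/2}$. Then $\|C\|^2=\|B\|^2+|B\beta|^2$, $\det\Sigma=1+|\beta|^2$ and $dB=(\det\Sigma)^{-T/2}dC$. The density of $(\beta,C)$ is thus proportional to
\be\label{eq:product}
(1+|\beta|^2)^{-(T+1)/2}\cdot\det(C^\top C)^{1/2}e^{-\|C\|^2/2}.
\ee
In particular, $\tau_S$, $\beta$, $C$ and $R$ are independent.

The density of $R$ is proportional to $R^Te^{-R^2/2}$. The substitution $y=R(1,\beta)/\sqrt{1+|\beta|^2}$ has $dy=R^{k-1}(1+|\beta|^2)^{-k/2}dR\,d\beta$. Hence the density of $Y$ is proportional to $y_1^{n+1}\varphi_k(y)$ on $y_1>0$. The integrals $I_j=\int_0^\infty x^je^{-x^2/2}dx$ satisfy $I_{j+1}=jI_{j-1}$, so $I_nI_{n+1}=n!\sqrt{\pi/2}$. With $m=ay_1$, the density of $(\tau_S,Y)$ is therefore
\[
\frac{a(a\theta)^ne^{-a^2\theta^2/2}}{I_n}\cdot\frac{\sqrt{2\pi}\,y_1^{n+1}\varphi_k(y)}{I_{n+1}}
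=2m\,\frac{(\theta m)^n}{n!}\,e^{-a^2\theta^2/2}\varphi_k(y).
\]
This is \eqref{eq:lemma}, because $e^{-a^2\theta^2/2}\varphi_k(y)=e^{-\theta m}\varphi_k(y-\theta b_S)$.

Next, $D_S=\tr[\Sigma(C^\top C)^{-1}]$. Conditioning on $(\tau_S,Y)$ fixes $\Sigma$ and does not affect $C$. The law of $C$ is invariant under rotations from the right, so we may take $\Sigma$ diagonal. Then $D_S=\sum_j\Sigma_{jj}/\ell_j^2$, where $\ell_j$ is the distance of the $j$-th column of $C$ from the span of the others. For a standard normal matrix, $\ell_j$ would be a $\chi_{n+2}$ variable independent of the other columns. The volume $\det(C^\top C)^{1/2}$ in \eqref{eq:product} is $\ell_j$ times a function of those columns, so here $\ell_j\sim\chi_{n+3}$. Thus $1/\ell_j^2$ has mean $1/(n+1)$ and, for $n\ge2$, variance $2/[(n+1)^2(n-1)]$. Since $\tr\Sigma=k-2+a^2|u^S|^2$, the mean of $D_S$ is \eqref{eq:d}. The variance bound follows from the triangle inequality for standard deviations. \qed

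\section{Thermal averages and averages over the samples}

In \cite{KPC} the order parameter $\Delta$ enters as the limit, for $\gamma\to\infty$, of $\frac\gamma N\sum_i\sigma_i^2\operatorname{Var}_\gamma(w_i)$. The variance is taken under the weight $e^{-\gamma H}$ on the admissible portfolios. We check that this limit is $\Delta_N$ for almost every sample with $\tau>0$.

With $\gamma'=\gamma N\lambda$, the quantity in question is $\gamma'\sum_i\operatorname{Var}_\gamma(u_i)$. By \eqref{eq:kkt}, every admissible $u$ satisfies
\[
\tfrac12|Gu|^2=\tfrac12\tau^2+\tau\sum_{j\notin S}s_ju_j+\tfrac12|G(u-\hat u)|^2,\qquad s_j>0 .
\]
Let $e_j$ be the coordinate vectors, and write
\[
u-\hat u=\frac y{\sqrt{\gamma'}}+\frac1{\gamma'}\sum_{j\notin S}\xi_j(e_j-b_j\hat u),\qquad y\in b_S^\perp\subset\RR^S,\quad\xi_j\ge0 .
\]
In these variables the weight, divided by its maximum, tends pointwise to $\exp(-\tau\sum_js_j\xi_j-\frac12|G_Sy|^2)$. For $\gamma'\ge1$ it is bounded by a constant times $e^{-c(|\xi|+|y|)}$, as one sees by applying $x^2/2\ge\delta x-\delta^2/2$, with a small $\delta>0$, to $x=\sqrt{\gamma'}\,|G(u-\hat u)|$. By dominated convergence, the covariance of $\sqrt{\gamma'}\,u$ tends to $\Gamma$, whose trace is $\Delta_N$.

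Finally, the limits in part (i) of the Theorem also hold for averages over the samples. For $n_N$ and $\frac1N\sum_i\psi(\hat w_i)$ this follows from boundedness. For $f_N$ it follows because $\tau\le|Gb|/|b|^2$ has a bounded fourth moment. For the other two quantities, assume that $\max_i\sigma_i/\min_i\sigma_i=e^{o(N)}$. The constraints give $|\hat u|\le1/\min_ib_i$, so $q_N/q_0$ and $d_S/\Delta$ are at most $e^{o(N)}$ in every sample with $\tau>0$. Negligible events therefore contribute $o(1)$ to their means. Since $\EE[\Delta_N\mid\tau>0]=\EE[d_S\mid\tau>0]$ by the Proposition, we obtain
\[
\EE f_N\sim\frac\lambda2,\qquad\EE[q_N\mid f_N>0]\sim q_0,\qquad\EE[\Delta_N\mid f_N>0]\sim\Delta .
\]

\end{document}
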